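# Quantized Spectral Compressed Sensing with Hankel Penalties: Lower Bounds and a Covering Law for Pencil Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed signal-to-noise ratio (SNR), atomic norm soft thresholding estimates a sum of $K$ separated sinusoids of length $n$ from the signs of $O(K\log n)$ Gaussian measurements. Fu and Chi, who proved this, proposed a Hankel nuclear norm as an alternative penalty and left its analysis open. We determine how far that alternative can go, allowing any number $J$ of unweighted Hankel matrices of any shapes. For $K\le n/4$ and $m$ one-bit measurements with i.i.d. Gaussian vectors, the worst-case squared error under the best tuning is $\min\{1,D/(\lambda^2m)\}$, up to a factor $O(J^5)$. Here $\lambda$ depends only on the SNR, and $\log(D/K)$ is a covering radius of the pencil sizes on a logarithmic scale. The best $J$ matrices give $D\asymp K(n/K)^{1/(2J+1)}$, so the best single matrix has about $K^{1/3}n^{2/3}$ rows. Order $D$ measurements remain necessary with any quantizer and any loss function of the measurements. For a single tone, the error lower bound holds for every convex function of the Hankel singular values. For fixed $J$, the covering law extends to any fixed dimension up to logarithmic factors.

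## I. Introduction

A wideband receiver can reduce its hardware cost by taking few measurements and keeping only their signs. For a signal made of $K$ sinusoids separated by $4/n$, Fu and Chi [1] showed that this suffices. They form a linear surrogate of the signal from $m$ quantized Gaussian measurements and apply atomic norm soft thresholding (AST). The squared error is $O(K\log n/(\lambda^2m))$, and the algorithm does not need to know the quantizer.

Their conclusion proposes a second estimator, which penalizes the nuclear norm of a nearly square Hankel matrix. This is attractive because the Hankel matrix of $K$ sinusoids has rank at most $K$, however close the frequencies are. It also leaves much freedom. One may change the number of rows, called the *pencil size*, combine several pencil sizes, or penalize the singular values in another way. This paper asks how close such choices can come to the AST guarantee.

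### A. Our Contributions

We associate an explicit effective dimension $D$ with every set of $J$ pencil sizes. For i.i.d. Gaussian measurement vectors and $K\le n/4$, we prove the following.

- **A lower bound for every tuning.** For some well-separated signals, Hankel soft thresholding has squared error at least of order $\min\{1,D/(\lambda^2m)\}$. This holds even if the weights are chosen after seeing the data and the signal. It extends to all convex functions of the singular values, with $1/K$ in place of $1$.
- **A barrier for every quantizer and loss.** With fewer than $cD$ measurements, penalizing Hankel nuclear norms cannot recover even the direction of these signals.
- **A matching guarantee.** With weights depending on $K$, the squared error is $O(J^5D/(\lambda^2m))$ for every sum of $K$ sinusoids. No separation is needed.
- **The optimal design.** The smallest $D$ attainable with $J$ pencils has order $K(n/K)^{1/(2J+1)}$. For comparison, the square pencil proposed in [1] has $D\asymp\sqrt{Kn}$.

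We also treat $d$-dimensional arrays, where the bounds match up to logarithmic factors for fixed $d$ and $J$. There, choosing pencils amounts to covering a box by $\ell_1$ balls.

### B. Related Work

The closest result is due to Sun, Oymak and Fazel [4]. They showed that nuclear norm minimization with a square Hankel matrix needs $\Omega(n^{1/3})$ unquantized i.i.d. Gaussian measurements to recover the constant sequence. In that special case, our lower bound is $\Omega(n^{1/2})$. Our main subject is the dependence on the number, shapes and dimension of the Hankel matrices.

Cai, Qu, Xu and Ye [3] proved recovery from $O(K\log^2n)$ Gaussian measurements that are *rescaled* according to the lengths of the antidiagonals. Wu, Cai, Xu and Yang [6] recently treated rectangular matrices under the same rescaling. The model in [1] has no such rescaling. The bounds in [6], like those for Hankel matrix completion [2], [5], favor nearly square matrices.

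Our lower bounds concern a family of estimators, not all estimators. In Gaussian denoising, Ostrovskii [7] attains a nearly optimal rate without separation by multiscale adaptive filtering. In several other problems, a sum of norms does essentially no better than its best summand [8], [9]. Here the sum gains a power of $n/K$.

The proofs borrow several ideas. The Gaussian decomposition of the surrogate follows [11]. Relating proximal error to descent directions is standard; see [10]. Lemma 2 is a Ky Fan version of the usual low-rank splitting argument [12]. The dyadic analysis in Appendix C is modeled on Peller's characterization of trace-class Hankel operators [13], and uses Gallagher's proof of the large sieve [14].

### C. Paper Organization and Notations

Section II sets up the problem. Section III gives the lower bounds and the resulting trade-offs, and Section IV gives the matching guarantee. Section V treats arrays, and Section VI concludes. The main proofs are in the appendices.

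We write $\mathrm j=\sqrt{-1}$ and $\langle x,z\rangle=x^{\mathsf H}z$. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The Ky Fan norm $\|X\|_{(k)}$ is the sum of the $k$ largest singular values. The positive constants $c,C$ may change between occurrences. They are universal, except that for arrays they may depend on $d$.

## II. Problem Formulation

Let $1\le K\le n/4$ and
$$
x^\star=\sum_{k=1}^K\beta_kv(f_k),\qquad v(f)=\big(\exp(2\pi\mathrm jft)\big)_{t=0}^{n-1},\qquad \|x^\star\|_2=1. \tag{1}
$$
The matrix $A\in\mathbb C^{m\times n}$ has i.i.d. $\mathcal{CN}(0,1)$ entries and rows $a_i^{\mathsf H}$. We observe
$$
y_i=\mathcal Q(\langle a_i,x^\star\rangle+\sigma\epsilon_i),\qquad \mathcal Q(z)=\operatorname{sign}(\Re z)+\mathrm j\operatorname{sign}(\Im z),
$$
where $\sigma\ge0$ and the $\epsilon_i$ are independent $\mathcal{CN}(0,1)$ variables. As in [1], the surrogate $s=A^{\mathsf H}y/m$ has mean $\lambda x^\star$, where $\lambda=2/\sqrt{\pi(1+\sigma^2)}$.

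For a pencil size $p$, put $q=n+1-p$ and
$$
\mathcal H_px=(x_{u+w})_{0\le u<p,\;0\le w<q}.
$$
By transposition, it suffices to consider $1\le p\le\lceil n/2\rceil$. Fix a set $\mathcal P$ of $J\ge1$ such sizes. We study
$$
\hat x=\operatorname*{argmin}_{x}\ \tfrac12\|x-s\|_2^2+R(x). \tag{2}
$$
*Hankel soft thresholding* uses the penalty
$$
R(x)=\sum_{p\in\mathcal P}\tau_p\|\mathcal H_px\|_*,\qquad \tau_p\ge0. \tag{3}
$$
The proposal in [1] is the case $\mathcal P=\{\lfloor n/2\rfloor\}$.

More generally, a *convex spectral penalty* has the form $R(x)=\Psi((\mathcal H_px)_{p\in\mathcal P})$. Here $\Psi$ is a finite convex function of $J$ matrices that depends on each only through its singular values. Examples include Schatten norms, sorted nuclear norms, and maxima of such norms.

We use both error measures of [1]. One is $\|\hat x/\lambda-x^\star\|_2^2$. The other is
$$
\sin^2\angle(\hat x,x^\star)=1-|\langle\hat x,x^\star\rangle|^2/\|\hat x\|_2^2,
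$$
which we set to $1$ when $\hat x=0$.

## III. Lower Bounds and Trade-offs

### A. The Effective Dimension

Every row of $\mathcal H_px$ has norm at most $\|x\|_2$. Hence
$$
\|\mathcal H_px^\star\|_*\le\sqrt{r_pp},\qquad r_p:=\min(K,p).
$$
A vector $h$ supported on the first $b$ samples satisfies $\|\mathcal H_ph\|_*\le\min(b,p)\|h\|_2$. Such a burst can fit $b$ coordinates of noise, and it does so cheaply unless some pencil size is close to $b$. This motivates the definition
$$
\mu(b,p)=\max\Big(\frac bp,\frac pb\Big),\qquad
D=\max_{b\in[1,n]}\min\Big\{b,\ K\min_{p\in\mathcal P}\mu(b,p)\Big\}, \tag{4}
$$
where $b$ is real.

Put $p_0=K$, and let $p_1<\dots<p_L$ be the elements of $\mathcal P$ exceeding $K$. The maximum in (4) can be restricted to $b\ge K$. There $b=K\mu(b,p_0)$, and pencils of size at most $K$ do not affect the minimum. Therefore
$$
D=K\rho,\qquad \rho=\max\Big\{\sqrt{\tfrac{p_1}{p_0}},\dots,\sqrt{\tfrac{p_L}{p_{L-1}}},\ \frac n{p_L}\Big\}. \tag{5}
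$$
Thus $\log\rho$ is the covering radius of $\{\log p_0,\dots,\log p_L\}$ in $[\log K,\log n]$.

Call $x^\star$ *$\kappa$-balanced* if
$$
\|\mathcal H_px^\star\|_*\ge\kappa\sqrt{r_pp}\qquad\text{for all }p\in\mathcal P. \tag{6}
$$
Necessarily $\kappa\le1$. Appendix D verifies the following examples.

**Proposition 1.**

(a) If $K=1$, every signal (1) is $2^{-1/2}$-balanced.

(b) For every $\mathcal P$, the signal with frequencies $0,1/K,\dots,(K-1)/K$ and equal coefficients is $1/4$-balanced.

(c) Let $n\ge12$ and $\mathcal P=\{\lfloor n/2\rfloor\}$. Every signal with wrap-around frequency separation at least $4/n$ is $\kappa$-balanced with $\kappa=\|\beta\|_1/(9\sqrt K\|\beta\|_2)$.

All these signals satisfy the separation hypothesis of the AST guarantee in [1].

### B. Lower Bounds

**Theorem 1.** Let $m\ge1$ and $\sigma\ge0$. If $x^\star$ is $\kappa$-balanced, then (a) and (b) hold with probability at least $1-C\exp(-c\kappa^2D)$.

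(a) Simultaneously for all weights in (3),
$$
\Big\|\frac{\hat x}\lambda-x^\star\Big\|_2^2\ge c\kappa^2\min\Big\{1,\frac D{\lambda^2m}\Big\}.
$$

(b) Simultaneously for all convex spectral penalties,
$$
\Big\|\frac{\hat x}\lambda-x^\star\Big\|_2^2\ge c\kappa^2\min\Big\{\frac1K,\frac D{\lambda^2m}\Big\}.
$$

(c) Suppose $K\ge2$ and $\min\mathcal P\ge50K$. There is a signal with frequencies $0,1/K,\dots,(K-1)/K$ such that, with probability at least $1-C\exp(-cD)$, simultaneously for all weights in (3),
$$
\sin^2\angle(\hat x,x^\star)\ge c\min\Big\{1,\frac D{\lambda^2m}\Big\}.
$$

Part (c) shows that rescaling the output does not remove the worst-case loss. The next theorem shows that finer quantization, or a better use of the measurements, does not remove the need for order $D$ of them.

**Theorem 2.** Let $x^\star$ be $\kappa$-balanced and $m\le c\kappa^2D$. With probability at least $1-C\exp(-c\kappa^2D)$ over $A$, the following holds. Take any function $\mathcal L:\mathbb C^m\to\mathbb R\cup\{\infty\}$ and any nonnegative weights, not all zero. Every minimizer, with finite value, of
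$$
\mathcal L(Ax)+\tau_0\|x\|_2^2+\sum_{p\in\mathcal P}\tau_p\|\mathcal H_px\|_*
$$
satisfies $\sin\angle(x,x^\star)\ge\kappa/7$.

The function $\mathcal L$ may depend arbitrarily on the data. The theorem therefore covers Hankel soft thresholding, penalized likelihood for a known quantizer, and the unquantized constraint $Ax=Ax^\star$. Its proof also applies to real signals with real Gaussian measurements, which is the setting of [4]. Both theorems are proved in Appendix B.

### C. Trade-offs

The squares of the first $L$ terms in (5), multiplied by the last term, give $n/K$. Hence $\rho^{2J+1}\ge n/K$. Equality holds for the real sizes
$$
p_l=K(n/K)^{2l/(2J+1)},\qquad l=1,\dots,J. \tag{7}
$$
Rounding these down and capping them at $\lceil n/2\rceil$ changes each by a factor of at most two. This proves the following.

**Corollary 1.** The smallest effective dimension over sets of at most $J$ pencils satisfies
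$$
K(n/K)^{1/(2J+1)}\le\min_{|\mathcal P|\le J}D\le2K(n/K)^{1/(2J+1)}.
$$

| Pencil sizes | Order of $D$ |
|---|---|
| One square pencil, as in [1] | $K^{1/2}n^{1/2}$ |
| One pencil $p\ge K$ | $\sqrt{Kp}+Kn/p$ |
| Best single pencil, $p\asymp K^{1/3}n^{2/3}$ | $K^{2/3}n^{1/3}$ |
| Best two pencils | $K^{4/5}n^{1/5}$ |
| Best $J$ pencils | $K(n/K)^{1/(2J+1)}$ |

The two terms for a single pencil have different causes. A large pencil barely penalizes noise near the ends of the record, which costs $\sqrt{Kp}$. A small pencil has poor frequency resolution, which costs $Kn/p$.

## IV. Performance Guarantees for Hankel Soft Thresholding

For fixed $J$, the lower bounds are attained up to constants.

**Theorem 3.** Put $\Gamma=J^3$, and use (3) with
$$
\tau_p=C_0\sqrt{\frac{\Gamma D}{Kpm}},
$$
where $C_0$ is a sufficiently large fixed constant. For every signal (1), every $m\ge1$ and every $\sigma\ge0$, with probability at least $1-C\exp(-cD)$,
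$$
\Big\|\frac{\hat x}\lambda-x^\star\Big\|_2^2\le\frac{CJ^2\Gamma D}{\lambda^2m}.
$$

The proof is in Appendix C. The weights use $K$, but not $\sigma$. When the bound exceeds one, sufficiently large weights give $\hat x=0$, whose error is one. Together with Theorem 1(a) and Proposition 1(b), this determines the best-tuned worst-case error up to a factor $CJ^5$.

By Corollary 1, a sample size of $K(\log n)^{O(1)}$ requires $J=\Omega(\log(n/K)/\log\log n)$ pencils. At fixed SNR, Theorem 3 shows that this many suffice.

**Remark.** The same law governs unquantized recovery. If $m\ge CJ^5D$, then with probability at least $1-\exp(-cm)$, the signal $x^\star$ is the unique minimizer of $\sum_pp^{-1/2}\|\mathcal H_px\|_*$ subject to $Ax=Ax^\star$. This is proved at the end of Appendix C. Theorem 2 gives the converse for balanced signals.

## V. Extension to the Multi-Dimensional Case

Now let $n=(n_1,\dots,n_d)$. For a vector $b$, write $|b|=\prod_ib_i$, and for integer $b$ write $[b]=\prod_i\{0,\dots,b_i-1\}$. Minima and roundings of vectors are taken coordinatewise.

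Signals are indexed by $[n]$. They are unit-norm sums of $K\ge1$ tones $\exp(2\pi\mathrm j f\cdot t)$, measured as in Section II. A pencil is an integer vector $p$ with $1\le p_i\le\lceil n_i/2\rceil$. With $q_i=n_i+1-p_i$, its multilevel Hankel matrix [2] is $\mathcal H_px=(x_{u+w})_{u\in[p],w\in[q]}$. Define
$$
\mu(b,p)=\prod_i\max\Big(\frac{b_i}{p_i},\frac{p_i}{b_i}\Big)=\frac{|b||p|}{|b\wedge p|^2},\qquad
D=\max_{1\le b_i\le n_i}\min\Big\{|b|,\ K\min_{p\in\mathcal P}\mu(b,p)\Big\}. \tag{8}
$$
Replace the scalar $p$ by $|p|$ in $r_p$, in (6), and in the weights of Theorem 3.

**Theorem 4.** With constants depending only on $d$:

(a) Theorem 1(a), Theorem 1(b) and Theorem 2 hold with $D$ given by (8).

(b) Theorem 3 holds with $\Gamma=\log^{2d+1}(2|n|)$.

(c) If $K=1$, every signal is $2^{-d/2}$-balanced. For every $K$ and $\mathcal P$, some signal is $c/\sqrt J$-balanced.

Consider a single tone on a cube of side $N\ge2$. Then $\log_ND$ is the $\ell_1$ covering radius of $\{0\}\cup\log_N\mathcal P$ in $[0,1]^d$. Let $\theta(d,J)$ be the smallest radius of $J+1$ equal $\ell_1$ balls that cover this cube, with centers in the cube and one center at the origin. Rounding as in Corollary 1 gives
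$$
N^{\theta(d,J)}\le\min_{|\mathcal P|\le J}D\le2^dN^{\theta(d,J)}.
$$
Any fixed $K$ gives the same exponent, since it multiplies $D$ by a factor between $1$ and $K$.

**Corollary 2.** We have
$$
\theta(d,1)=\frac{\lfloor3d/2\rfloor}{3},\qquad
\frac d{2\mathrm e}(J+1)^{-1/d}\le\theta(d,J)\le d\,J^{-1/d}.
$$

*Proof.* Let $\pi$ be the single free center, with coordinates sorted increasingly and grouped in consecutive pairs. In each pair, the point $(1,0)$ is at distance at least one from both centers. In a leftover coordinate, some point is at distance at least $1/3$ from both. Adding these distances gives the lower bound on $\theta(d,1)$.

For the upper bound, take $\pi=(2/3,\dots,2/3)$. Suppose a point has exactly $k$ coordinates at most $2/3$. Its distance to $\pi$ is at most $(d+k)/3$. The average of its distances to $0$ and $\pi$ is at most $(2d-k)/3$. One of these bounds is at most $(d+\lfloor d/2\rfloor)/3$.

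For general $J$, comparing volumes gives $(J+1)(2\theta)^d/d!\ge1$, and $(d!)^{1/d}\ge d/\mathrm e$. A regular grid with $\lfloor J^{1/d}\rfloor$ centers per side gives the upper bound. ∎

Thus reshaping a single pencil lowers the exponent from the square value $d/2$ to $d/2-1/6$ in odd dimensions, and cannot lower it in even dimensions. For an $N\times N$ array, every single-pencil nuclear norm penalty needs $\Omega(N)$ measurements for one tone.

## VI. Concluding Remarks

Under i.i.d. Gaussian measurements, the performance of Hankel soft thresholding is determined by how well the pencil sizes cover all scales. For fixed $K$, no fixed number of unweighted Hankel matrices matches the logarithmic sample size of AST. A slowly growing number comes within logarithmic factors, without any separation condition.

The lower bounds concern signal reconstruction, and do not rule out accurate frequency estimates after further processing. They do not cover nonconvex penalties, or Hankel matrices with rescaled rows or columns. We have not optimized the powers of $J$, the logarithms in Theorem 4, or the cap $1/K$ in Theorem 1(b).

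## Appendix A: Preliminary Lemmas

The appendices use the notation of Section V, which includes $d=1$. We repeatedly use Gaussian concentration. If $g$ is standard complex Gaussian and $F$ is real and $M$-Lipschitz, then each tail of $F(g)-\mathbb EF(g)$ beyond $t$ has probability at most $\exp(-t^2/M^2)$.

**Lemma 1.** Put $\eta=\sqrt{2/m}$. On an enlarged probability space,
$$
s=\lambda x^\star+\eta(g+\zeta x^\star),
$$
where $g$ is standard complex Gaussian and $\mathbb P(|\zeta|>t)\le C\exp(-ct^2)$.

*Proof.* Let $P$ be the projection onto the orthogonal complement of $x^\star$. The vectors $Pa_i$ are independent of $y$, and $|y_i|^2=2$. Hence $Ps\sim\mathcal{CN}(0,\eta^2P)$. With an independent $g_0\sim\mathcal{CN}(0,1)$, set
$$
g=Ps/\eta+g_0x^\star,\qquad \zeta=(\langle x^\star,s\rangle-\lambda)/\eta-g_0.
$$
The variable $\langle x^\star,s\rangle$ is an average of $m$ independent variables with mean $\lambda$ and modulus $\sqrt2|\langle a_i,x^\star\rangle|$. These are sub-Gaussian with a universal constant, which gives the tail bound. ∎

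The next lemma lets us exchange the signal inside an estimate for another vector, while keeping the error unchanged.

**Lemma 2.** Suppose $\operatorname{rank}\mathcal H_px\le K$. For all $z,e$ and $k\ge1$, with $k'=\min(k,r_p)$,
$$
\|\mathcal H_p(z+e)\|_{(k)}\le\|\mathcal H_p(x+e)\|_{(k)}-\|\mathcal H_px\|_{(k')}+\|\mathcal H_pz\|_{(k)}+3\sqrt{k'|p|}\,\|e\|_2. \tag{9}
$$

*Proof.* Write $X=\mathcal H_px$, $E=\mathcal H_pe$, $Y=X+E$ and $r=r_p$. Since $\|E\|_{(k')}\le\sqrt{k'}\|E\|_F\le\sqrt{k'|p|}\|e\|_2$, it suffices to prove
$$
\|E\|_{(k)}\le\|Y\|_{(k)}-\|X\|_{(k')}+3\|E\|_{(k')}.
$$
For $k\le r$, this follows from the triangle inequality. For $k>r$, Weyl's inequality gives $\sigma_{i+r}(E)\le\sigma_i(Y)$. Hence
$$
\|E\|_{(k)}\le\|E\|_{(2r)}+\sum_{i=r+1}^k\sigma_i(Y)\le2\|E\|_{(r)}+\|Y\|_{(k)}-\|Y\|_{(r)}.
$$
Finally, $\|Y\|_{(r)}\ge\|X\|_{(r)}-\|E\|_{(r)}$. ∎

For $k=|p|$, all the matrix norms in (9) are nuclear norms. We will combine (9) with the optimality condition for (2):
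$$
\Re\langle s-\hat x,x'-\hat x\rangle\le R(x')-R(\hat x)\qquad\text{for every }x'. \tag{10}
$$

Write $\mathcal Fx(f)=\sum_tx_t\exp(-2\pi\mathrm jf\cdot t)$. For an integer vector $b$ with $1\le b_i\le\lceil n_i/2\rceil$, let $\Lambda_b(t)$ count the pairs $u,w\in[b]$ with $u+w=t$. Define the windowed spectrum
$$
(\Phi_bx)_\nu=|b|^{-3/2}\mathcal F(\Lambda_bx)(f_\nu),\qquad f_\nu=\big(\nu_i/(2b_i)\big)_{i\le d},\quad \nu\in[2b].
$$
Equivalently, $\Phi_bx=2^{d/2}U(\Lambda_bx/|b|)$, where $U$ is the unitary discrete Fourier transform on $[2b]$. Since $\Lambda_b\le|b|$, we have $\|\Phi_b\|\le2^{d/2}$.

Fix a maximizer $b^\circ$ in (8), and put $\delta=\sqrt{D/|b^\circ|}$. The definition of $D$ gives $\delta\le1$ and $\delta|b^\circ\wedge p|\le\sqrt{K|p|}$. Therefore
$$
\delta|b^\circ\wedge p|\le\sqrt{r_p|p|}\qquad(p\in\mathcal P). \tag{11}
$$

**Lemma 3.** With probability at least $1-\exp(-cD)$, there is a vector $h$ such that $\|h\|_2\le1$, $\langle g,h\rangle\ge c\sqrt D$, and
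$$
\|\mathcal H_ph\|_{(k)}\le\min(k,r_p)\sqrt{|p|/r_p}\qquad(p\in\mathcal P,\ k\ge1).
$$

*Proof.* Take $b=\lceil\lfloor b^\circ\rfloor/2\rceil$, so that $b_i\ge b_i^\circ/4$ and $2b_i-1\le b_i^\circ$. Let $\omega$ be the vector of phases of $\Phi_bg$, and put
$$
h=2^{-d}\delta|b|^{-1/2}\Phi_b^{\mathsf H}\omega .
$$
Since $\Lambda_b=\mathbf 1_{[b]}*\mathbf 1_{[b]}$, Parseval's identity gives, for every $f$,
$$
|\mathcal Fh(f)|\le2^{-d}\delta|b|^{-2}\sum_\nu|\mathcal F\mathbf 1_{[b]}(f-f_\nu)|^2=\delta .
$$
Hence $\|h\|_2\le\delta$ and $\|\mathcal H_ph\|\le\delta$. The matrix $\mathcal H_ph$ has at most $|b^\circ\wedge p|$ nonzero rows. By (11),
$$
\|\mathcal H_ph\|_{(k)}\le\min\{k,\sqrt{r_p|p|}\},
$$
which implies the stated bound because $r_p\le|p|$.

Finally, $\langle g,h\rangle=2^{-d}\delta|b|^{-1/2}\|\Phi_bg\|_1$. Each entry of $\Phi_bg$ has variance $|b|^{-3}\sum_t\Lambda_b(t)^2\ge2^{-d}$. Thus $|b|^{-1/2}\|\Phi_bg\|_1$ has mean at least $c\sqrt{|b^\circ|}$, and it is $2^d$-Lipschitz in $g$. Concentration and $|b^\circ|\ge D$ complete the proof. ∎

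## Appendix B: Proofs of Theorems 1, 2 and 4(a)

### A. Theorem 1(a) and (b)

Write $\hat x=\lambda(x^\star+e)$, and let $z=\kappa h/2$ with $h$ from Lemma 3. Since $\mathcal H_px^\star$ has rank at most $r_p$, condition (6) gives
$$
\|\mathcal H_px^\star\|_{(k')}\ge\kappa k'\sqrt{|p|/r_p}\qquad(k'\le r_p).
$$
By (9),
$$
\|\mathcal H_p(z+e)\|_{(k)}\le\|\mathcal H_p(x^\star+e)\|_{(k)}
\quad\text{whenever}\quad \|e\|_2\le\frac\kappa6\sqrt{\frac{k'}{r_p}}. \tag{12}
$$

In part (a), we may assume $\|e\|_2\le\kappa/6$, since otherwise the claim holds. Then (12) applies to the nuclear norms, so $R(\lambda(z+e))\le R(\hat x)$.

In part (b), we may assume $\|e\|_2\le\kappa/(6\sqrt K)$. Then (12) applies to every $k$. A matrix whose Ky Fan norms are all at most those of $Y$ is a convex combination of matrices $UYV$ with $U,V$ unitary. This is a form of Ky Fan dominance [16]. Applying it to each argument of $\Psi$ in turn again gives $R(\lambda(z+e))\le R(\hat x)$.

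In both cases, (10) and Lemma 1 yield
$$
\Re\langle\eta(g+\zeta x^\star)-\lambda e,\ z-x^\star\rangle\le0.
$$
As $\|z-x^\star\|_2\le2$,
$$
2\lambda\|e\|_2\ge\eta\Big(\frac\kappa2\langle g,h\rangle-|\langle g,x^\star\rangle|-2|\zeta|\Big)\ge c\kappa\eta\sqrt D .
$$
The last inequality holds on an event of probability at least $1-C\exp(-c\kappa^2D)$ that does not depend on $R$. ∎

### B. Theorem 1(c)

Here $d=1$. We first construct a signal $x^\star$ and a vector $z_0$ with
$$
\langle x^\star,z_0\rangle=1,\qquad \|z_0\|_2\le2,\qquad \|\mathcal H_pz_0\|_*\le\|\mathcal H_px^\star\|_*-\sqrt{Kp}/30\quad(p\in\mathcal P). \tag{13}
$$
Let $V_M=(\exp(2\pi\mathrm jkt/K))_{0\le t<M,\,0\le k<K}$. Its rows repeat those of the $K$-point Fourier matrix, so the eigenvalues of $V_M^{\mathsf H}V_M$ lie in $[M-K,M+K]$. Put
$$
\beta=(2\sqrt{K-1},1,\dots,1),\qquad \tilde x=V_n\beta,\qquad \gamma=\|\tilde x\|_2^2/\langle\tilde x,v(0)\rangle.
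$$
The assumptions give $n\ge99K$. Hence
$$
|\gamma|\le\frac{5(K-1)(n+K)}{(2n-\sqrt5K)\sqrt{K-1}}\le2.56\sqrt{K-1}\le0.86\|\beta\|_1 .
$$
The matrix $\mathcal H_p\tilde x=V_p\operatorname{diag}(\beta)V_q^{\mathsf T}$ has nuclear norm at least $0.98\sqrt{pq}\|\beta\|_1$, while $\|\mathcal H_pv(0)\|_*=\sqrt{pq}$. Take
$$
x^\star=\tilde x/\|\tilde x\|_2,\qquad z_0=\gamma v(0)/\|\tilde x\|_2.
$$
Then (13) follows from $\|\beta\|_1\ge K$, $q\ge n/2$, and $5(K-1)(n-K)\le\|\tilde x\|_2^2\le5.06Kn$.

If $\langle x^\star,\hat x\rangle=0$, there is nothing to prove. Otherwise write $\hat x=\alpha(x^\star+e)$ with $e\perp x^\star$. The squared sine equals $\|e\|_2^2/(1+\|e\|_2^2)$, so we may assume $\|e\|_2\le1/180$. With $h$ from Lemma 3, set
$$
z=z_0+\frac{\bar\alpha}{180|\alpha|}\big(h-\langle x^\star,h\rangle x^\star\big).
$$
Then $z-x^\star\perp x^\star$, $\|z-x^\star\|_2\le4$, and
$$
\|\mathcal H_pz\|_*\le\|\mathcal H_px^\star\|_*-\sqrt{Kp}/45.
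$$
Lemma 2 gives $R(\alpha(z+e))\le R(\hat x)$. By (10),
$$
\Re\langle\eta g-\alpha e,\ \alpha(z-x^\star)\rangle\le0.
$$
With probability at least $1-C\exp(-cD)$, it follows that
$$
4|\alpha|\|e\|_2\ge\eta\Big(\frac{\langle g,h\rangle}{180}-|\langle g,z_0\rangle|-2|\langle g,x^\star\rangle|\Big)\ge c\eta\sqrt D .
$$

It remains to bound $|\alpha|$. Lemma 2 with $z=0$ gives $R(\alpha e)\le R(\hat x)$. Hence (10) yields
$$
|\alpha|\le|\langle x^\star,s\rangle|\le\lambda+\eta\sqrt D,
$$
with the same form of probability bound. Therefore $\|e\|_2\ge c\min\{1,\eta\sqrt D/\lambda\}$. None of the events used depends on the weights. ∎

### C. Theorem 2

Let $A_0$ consist of the columns of $A$ indexed by $[\lfloor b^\circ\rfloor]$. Their number $M$ satisfies $M\ge2^{-d}|b^\circ|\ge2^{-d}D$. An $m\times M$ standard Gaussian matrix with $m\le cM$ has smallest singular value at least $\sqrt M/2$, except with probability $2\exp(-cM)$ [17]. Also, $Ax^\star$ is a standard Gaussian vector in $\mathbb C^m$.

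For $m\le c\kappa^2D$, we therefore have, with the stated probability,
$$
\sigma_m(A_0)\ge c_1\sqrt{|b^\circ|},\qquad \|Ax^\star\|_2\le\tfrac12c_1\kappa\sqrt D,\qquad c_1=2^{-1-d/2}.
$$
On this event, some $z$ supported in $[\lfloor b^\circ\rfloor]$ satisfies $Az=Ax^\star$ and $\|z\|_2\le\kappa\delta/2$. Summing the norms of the nonzero rows and using (11),
$$
\|\mathcal H_pz\|_*\le|b^\circ\wedge p|\,\|z\|_2\le\tfrac\kappa2\sqrt{r_p|p|}.
$$

Suppose $\sin\angle(x,x^\star)<\kappa/7$. Then $x=\alpha(x^\star+e)$ with $\alpha\ne0$, $e\perp x^\star$ and $\|e\|_2<\kappa/6$. The vector $x'=\alpha(z+e)$ satisfies $Ax'=Ax$ and $\|x'\|_2<\|x\|_2$. By (9), it also satisfies $\|\mathcal H_px'\|_*<\|\mathcal H_px\|_*$ for every $p\in\mathcal P$. Thus $x$ cannot be a minimizer with finite value. ∎

Subsections A and C hold in every dimension, which proves Theorem 4(a).

## Appendix C: Proofs of Theorems 3 and 4(b)

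Define
$$
\mathcal N(e)=\max\Big\{\|e\|_2,\ \max_{p\in\mathcal P}\frac{\|\mathcal H_pe\|_*}{\sqrt{K|p|}}\Big\},\qquad W=\sup_{\mathcal N(e)\le1}|\langle g,e\rangle| .
$$
The main task is to bound $\mathbb EW$. We first show what one pencil controls at one scale.

**Lemma 4.** For every pencil $p$ and every integer vector $b$ with $1\le b_i\le\lceil n_i/2\rceil$,
$$
\|\Phi_be\|_1\le4^d\sqrt{\mu(b,p)/|p|}\ \|\mathcal H_pe\|_* . \tag{14}
$$
If $d=1$ and $p\le b$, group the indices $\nu$ into $p$ bands $I$, according to which interval $[k/p,(k+1)/p)$ contains $f_\nu$. Then
$$
\sum_I\|(\Phi_be)_I\|_2\le C\|\mathcal H_pe\|_*/\sqrt p . \tag{15}
$$

*Proof.* Consider the matrix $(e_{u+w})_{u,w\in[b]}$. Partition its row set into at most $2^d|b|/|b\wedge p|$ boxes with sides at most $b\wedge p$.

Each resulting strip occurs as a submatrix of $\mathcal H_pe$. To see this, suppose it has height $h_i$ and offset $o_i$ in coordinate $i$. Then $h_i\le p_i$, $b_i\le q_i$, and
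$$
o_i\le b_i-h_i\le(p_i-h_i)+(q_i-b_i).
$$
The offset can therefore be divided between the rows and columns of $\mathcal H_pe$.

By its singular value decomposition, each strip is a combination of matrices $\phi\psi^{\mathsf T}$, with unit vectors $\phi,\psi$ and coefficients summing to at most $\|\mathcal H_pe\|_*$. Each such matrix contributes
$$
|b|^{-3/2}\mathcal F\phi(f_\nu)\,\mathcal F\psi(f_\nu)
$$
to $(\Phi_be)_\nu$. Both sampled transforms have squared $\ell_2$ norm $2^d|b|$. Cauchy–Schwarz and summation over the strips give (14).

For (15), translate the support of $\phi$ into $[p]$, which leaves $|\mathcal F\phi|$ unchanged. Put $F=\mathcal F\phi$. On an interval of length $1/p$,
$$
\max|F|^2\le p\int|F|^2+2\int|FF'|.
$$
Since $\|F\|_{L^2}=1$ and $\|F'\|_{L^2}\le2\pi p$, the $p$ maxima sum to at most $(1+4\pi)p$. By Cauchy–Schwarz over the bands, $\phi\psi^{\mathsf T}$ contributes at most $b^{-3/2}\sqrt{(1+4\pi)p}\sqrt{2b}$ to the left side of (15). There are at most $2b/p$ strips, and (15) follows. ∎

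**Lemma 5.** In every dimension, $\mathbb EW\le C\sqrt D\log^{d+1/2}(2|n|)$. If $d=1$ and $K\le n/4$, then $\mathbb EW\le CJ^{3/2}\sqrt D$.

*Proof.* **Step 1: decomposition into scales.** Reflecting a coordinate permutes the rows and columns of every $\mathcal H_p$, and so preserves $\mathcal N$. Split the index set into $2^d$ orthants. At the cost of a factor $2^d$, we may assume that $g$ is supported in $[\lceil n/2\rceil]$, with independent entries that are standard Gaussian or zero.

In coordinate $i$, use the distinct scales $b_i=\lceil n_i/2^k\rceil$, $k\ge1$. Consecutive scales have ratio between $3/2$ and $2$. Attach to a scale $b_i>1$ the indices $\lceil b_i/2\rceil\le t_i<b_i$, and to $b_i=1$ the index $0$. The product sets $T_b$ partition $[\lceil n/2\rceil]$, and $\Lambda_b\ge2^{-d}|b|$ on $T_b$. Hence
$$
\langle g,e\rangle=\sum_b\langle\xi_b,\Phi_be\rangle,\qquad \xi_b=2^{-d/2}U\big(|b|\,g\mathbf 1_{T_b}/\Lambda_b\big). \tag{16}
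$$
The linear map $g\mapsto\xi_b$ has norm at most $2^{d/2}$.

**Step 2: general dimension.** Let $\mathcal N(e)\le1$. By (14) and Cauchy–Schwarz,
$$
\|\Phi_be\|_1\le C\min\Big\{\sqrt{|b|},\ \min_{p\in\mathcal P}\sqrt{K\mu(b,p)}\Big\}\le C\sqrt D .
$$
Also $\mathbb E\|\xi_b\|_\infty\le C\sqrt{\log(2|n|)}$, and there are at most $C\log^d(2|n|)$ scales. Summing in (16) proves the first claim.

**Step 3: one dimension.** To remove the logarithms, we let the two pencils adjacent to each scale share its noise. By Cauchy–Schwarz, the scales $b\le K$ contribute at most $C\sum_{b\le K}\sqrt b\le C\sqrt K$ in expectation.

Fix a scale $b>K$. In the notation of (5), let $p_l$ be the largest of $p_0,\dots,p_L$ not exceeding $b$. Put
$$
\alpha=b/p_l,\qquad \gamma=\min(\alpha,\rho^2/\alpha),\qquad t_1=2\sqrt{\log\max(1,\alpha/\rho)},\qquad t_2=\sqrt{2\log(n/K)} .
$$
Let $\mathcal N(e)\le1$. Then $\|\mathcal H_{p_l}e\|_*\le\sqrt{Kp_l}$. This includes $l=0$, because $\|\mathcal H_Ke\|_*\le K\|e\|_2$. Using the $p_l$ bands of Lemma 4, we claim that
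$$
\sum_I\|(\Phi_be)_I\|_2\le C\sqrt K,\qquad t_1\|\Phi_be\|_1\le Ct_1\sqrt{K\gamma}. \tag{17}
$$
The first bound is (15). The second is trivial when $\alpha\le\rho$, since then $t_1=0$. When $\alpha>\rho$, formula (5) gives $l<L$ and $p_{l+1}/b\le\rho^2/\alpha=\gamma$. The bound then follows from (14) with $p=p_{l+1}$.

Write $\xi_b=\xi'+\xi''$, where $\xi'$ clips each entry to modulus at most $t_1$ and keeps its phase. Each entry of $\xi_b$ is complex Gaussian with variance at most two. Hence
$$
\mathbb E|\xi''_\nu|^2\le2\exp(-t_1^2/2)=2\min(1,\rho^2/\alpha^2).
$$
Every band has at most $3\alpha$ indices, so $\mathbb E\|\xi''_I\|_2\le\sqrt{6\gamma}$. Moreover, $\|\xi_I''\|_2$ is $\sqrt2$-Lipschitz in $g$. By concentration, the variables
$$
Z_I=\big(\|\xi''_I\|_2-\sqrt{6\gamma}-t_2\big)_+
$$
satisfy $\mathbb E\sum_IZ_I^2\le2p_l\exp(-t_2^2/2)\le2K$. Now
$$
|\langle\xi_b,\Phi_be\rangle|\le t_1\|\Phi_be\|_1+(\sqrt{6\gamma}+t_2)\sum_I\|(\Phi_be)_I\|_2+\|Z\|_2\|\Phi_be\|_2 .
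$$
Together with (17) and $t_2\ge1$, this gives
$$
\mathbb E\sup_{\mathcal N(e)\le1}|\langle\xi_b,\Phi_be\rangle|\le C\sqrt K\big((1+t_1)\sqrt\gamma+t_2\big).
$$

For fixed $l$, the values of $\alpha$ grow geometrically. Those with $\alpha\le\rho$ contribute $\sum\sqrt\alpha\le C\sqrt\rho$ to $\sum(1+t_1)\sqrt\gamma$. The others contribute
$$
\sqrt\rho\sum_{\alpha>\rho}\big(1+2\sqrt{\log(\alpha/\rho)}\big)\sqrt{\rho/\alpha}\le C\sqrt\rho .
$$
There are at most $C\log(n/K)$ scales above $K$. Therefore
$$
\mathbb EW\le C\sqrt K\big(J\sqrt\rho+\log^{3/2}(n/K)\big).
$$
Finally, $\log(n/K)\le(2J+1)\log\rho$ and $\log^{3/2}\rho\le C\sqrt\rho$. This proves the second claim. ∎

**Proof of Theorems 3 and 4(b).** Put $\tau=C_0\sqrt{\Gamma D/m}$, so that $\tau_p=\tau/\sqrt{K|p|}$. The variable $W$ is $1$-Lipschitz in $g$. By Lemmas 1 and 5, with probability at least $1-C\exp(-cD)$, both $\eta W\le\tau$ and $\eta|\zeta|\le\tau$.

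Let $e=\hat x-\lambda x^\star$. Apply (10) with $x'=\lambda x^\star$, and then Lemma 2 with $x=\lambda x^\star$ and $z=0$. This gives
$$
\|e\|_2^2\le\tau\mathcal N(e)+\tau\|e\|_2+\sum_{p\in\mathcal P}\tau_p\big(3\sqrt{K|p|}\|e\|_2-\|\mathcal H_pe\|_*\big).
$$
Since $\tau\mathcal N(e)\le\tau\|e\|_2+\sum_p\tau_p\|\mathcal H_pe\|_*$, we obtain $\|e\|_2\le(3J+2)\tau$. ∎

**Proof of the remark in Section IV.** Suppose the penalty at $x^\star+e$ is no larger than at $x^\star$. Lemma 2 gives $\mathcal N(e)\le3J\|e\|_2$. The unit descent directions therefore have Gaussian width at most $CJ^{5/2}\sqrt D$, by Lemma 5.

Gordon's theorem [18] states that the kernel of a real Gaussian matrix with $m\ge C(w^2+1)$ rows misses a given subset of the sphere of width $w$, with probability at least $1-\exp(-cm)$. Apply it to the real-linear map $e\mapsto\Re(Ae)$. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 4(c)

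**One tone.** The Hankel matrix has rank one and nuclear norm $\sqrt{|p||q|/|n|}\ge2^{-d/2}\sqrt{|p|}$.

**Equally spaced tones.** Up to a phase, the signal equals $\lceil n/K\rceil^{-1/2}$ at multiples of $K$ and vanishes elsewhere. Its Hankel matrix consists of $r_p$ constant blocks on disjoint rows and columns. Each block has at least $p/(2r_p)$ rows and at least $n/(4K)$ columns. Since $\lceil n/K\rceil\le2n/K$, each has singular value at least $\frac14\sqrt{p/r_p}$. Summing gives Proposition 1(b).

**Separated tones.** For frequencies separated by $\Delta$, the squared singular values of the Vandermonde matrix with $M>1+1/\Delta$ rows lie in $[M-1/\Delta-1,\ M+1/\Delta]$ [15]. Take $\Delta=4/n$ and $n\ge12$. The Vandermonde factorization of $\mathcal H_px^\star$ gives $\|\mathcal H_px^\star\|_*\ge n\|\beta\|_1/8$. Also $1=\|x^\star\|_2\le\sqrt{5n/4}\,\|\beta\|_2$. These two bounds imply Proposition 1(c).

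**General arrays.** Take independent uniform frequencies $f_k$ and independent uniform unit phases $\beta_k$. Put
$$
\tilde x_t=K^{-1/2}\sum_k\beta_k\exp(2\pi\mathrm jf_k\cdot t).
$$
Then $\mathbb E|\tilde x_t|^2=1$. Expanding the product shows that
$$
0\le\mathbb E\big[\tilde x_{t_1}\overline{\tilde x_{t_2}}\tilde x_{t_3}\overline{\tilde x_{t_4}}\big]\le\mathbf 1_{t_1=t_2,\,t_3=t_4}+\mathbf 1_{t_1=t_4,\,t_2=t_3}+1/K . \tag{18}
$$
For $H=\mathcal H_p\tilde x$, it follows that
$$
\mathbb E\operatorname{Tr}\big[(HH^{\mathsf H})^2\big]\le|p|^2|q|^2\big(1/|p|+1/|q|+1/K\big)\le3|p|^2|n|^2/r_p .
$$

Let $B$ be the central box on which $\min(t_i+1,n_i-t_i)\ge n_i/4$ for every $i$. It contains $M\ge2^{-d}|n|$ points. The energy of $\tilde x$ on $B$ has mean $M$ and, by (18), second moment at most $3M^2$. By the Paley–Zygmund inequality, it is at least $M/2$ with probability at least $1/12$.

Markov's inequality and a union bound over $\mathcal P$ show that some realization in this event also satisfies
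$$
\|\tilde x\|_2^2\le C|n|,\qquad \operatorname{Tr}\big[(HH^{\mathsf H})^2\big]\le CJ|p|^2|n|^2/r_p\quad\text{for all }p\in\mathcal P .
$$
Every sample in $B$ appears at least $4^{-d}|p|$ times in $H$, so $\|H\|_F^2\ge c|p||n|$. Hölder's inequality gives
$$
\|H\|_*\ge\frac{\|H\|_F^3}{\sqrt{\operatorname{Tr}[(HH^{\mathsf H})^2]}}\ge c\sqrt{r_p|p||n|/J}.
$$
Dividing by $\|\tilde x\|_2$ proves Theorem 4(c). ∎
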